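# What Phase Separation Can Classify: Universality in Two Dimensions and an Obstruction in One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Phase Separation Binary Classifier (PSBC) propagates its input through an Allen–Cahn equation with one trainable scalar coefficient, the medium. We determine what this equation can express when the medium depends on space and time.

In dimension $d\ge2$, for every positive viscosity, its solution maps approximate every continuous order-preserving operator uniformly on compact sets. We compute the optimal fitting error for an arbitrary compact data set. In particular, two compact classes can be driven to the two pure phases whenever the comparison principle allows it.

In dimension one this is false. With Neumann conditions and small viscosity, the equation separates exactly the finite data sets that a planar monotone real circuit can separate. We exhibit five pairwise incomparable profiles that no medium separates, at any viscosity. There are also data sets on which the one-dimensional equation is asymptotically no better than a coin toss, while the two-dimensional equation makes no error. Both the separation theorem and the obstruction carry over to the discrete classifier.

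## 1 Introduction

Before fitting a classifier, one would like to know which labelings it can express. For neural networks the answer is usually a universal approximation theorem, whose proof uses trainable matrices to mix the features. The PSBC of Monteiro (2020) has no such matrices. Its features interact only through a fixed Laplacian, and each weight acts at a single point.

Write $f(u;a)=u(1-u)(u-a)$. A vector of features $X\in[0,1]^N$ is propagated by

$$
\begin{aligned}
(\mathrm{Id}-\varepsilon^2\mathrm D)\,U^{n+1}&=U^n+\Delta_t^{u}\,f(U^n;\alpha^n),& U^0&=X,\\
P^{n+1}&=P^n+\Delta_t^{p}\,f(P^n;\beta^n),& P^0&=\tfrac12\mathbf 1,
\end{aligned}\tag{1.1}
$$

for $0\le n<N_t$. Here $\mathrm D$ is the second-difference matrix with Neumann or periodic conditions, and $\alpha^n,\beta^n$ are the trainable weights. We always assume the model's Invariant Region Enforcing Condition,

$$
0<\Delta_t^u\le \frac1{\sqrt3\,\operatorname{diam}(\mathcal R_\alpha)^2},\qquad 0<\Delta_t^p\le \frac1{\sqrt3\,\operatorname{diam}(\mathcal R_\beta)^2},\tag{1.2}
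$$

where $\mathcal R_\alpha$ is the convex hull of $0$, $1$ and all entries of the $\alpha^n$, and likewise for $\mathcal R_\beta$. The output is

$$
\mathcal O(X)=\tfrac12+\operatorname{Mean}\big((1-2\widetilde P)(U^{N_t}-\tfrac12)\big),\tag{1.3}
$$

with products taken entrywise, and the predicted label is $1$ when $\mathcal O(X)\ge\frac12$. Each entry of $\widetilde P$ is an entry of $P^{N_t}$. In the *non-subordinate* model all entries of $\widetilde P$ coincide.

Monteiro asks which initial and target states can be connected by a suitable choice of $\alpha$. He notes that monotonicity is an obstacle when there is a single feature. In his Section 4.2 he also suggests that a two-dimensional Laplacian could give a better classifier. We show that in two dimensions monotonicity is the only obstacle, and that in one dimension there is a second one.

### 1.1 Mathematical setting: learning the medium

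Let $\Omega=(0,1)^d$ and $\varepsilon>0$. The first line of (1.1) discretizes the case $d=1$ of the Allen–Cahn equation

$$
\partial_tu=\varepsilon^2\Delta u+u(1-u)\big(u-\alpha(x,t)\big)\quad\text{in }\Omega,\qquad u(\cdot,0)=X,\tag{1.4}
$$

with Neumann or periodic conditions. A *medium* is a real Lipschitz function $\alpha$, and we write $S_\alpha^TX=u(\cdot,T)$. Profiles belong to $\mathscr Y=C(\overline\Omega;[0,1])$. The constants $0$ and $1$ are stationary in every medium, so inputs are taken in $\mathscr X=\mathscr Y\setminus\{0,1\}$.

**Problem 1 (Learning the medium).** Given a nonempty compact data set $\mathscr D\subset\mathscr X\times\mathscr Y$, find

$$
\mathscr E(\mathscr D)=\inf_{T>0,\ \alpha}\ \max_{(X,Y)\in\mathscr D}\|S_\alpha^TX-Y\|_\infty .
$$

This is Monteiro's "non-homogeneous $\alpha$ problem", with a free final time and with $\alpha$ allowed to vary in time, as it does in his discrete version. His continuum version has $\alpha=\alpha(x)$. Our negative results cover that case, while our positive results use time dependence.

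Solution maps preserve order. We measure the failure of the data to do so by

$$
\omega(\mathscr D)=\max\big\{Y(x)-Y'(x):\ (X,Y),(X',Y')\in\mathscr D,\ X\le X',\ x\in\overline\Omega\big\}\ \ge0 .
$$

**Theorem 2 (Solution of Problem 1 for $d\ge2$).** *For every $d\ge2$, every $\varepsilon>0$ and every $\mathscr D$,*

$$
\mathscr E(\mathscr D)=\tfrac12\,\omega(\mathscr D).
$$

We say that a medium defined for all $t\ge0$ *separates* two classes $K_0,K_1\subset\mathscr X$ if $S^t_\alpha X\to j$ uniformly as $t\to\infty$, for all $X\in K_j$ and $j=0,1$.

The *$d$-dimensional PSBC* is (1.1) on a grid of mesh $h$ in $\overline\Omega$, with $\Delta_t^u=h^2$ and with $\mathrm D$ the sum of the second differences along the axes. Profiles are fed to it by sampling.

**Corollary 3 (Universality).** *Let $d\ge2$ and $\varepsilon>0$, and let $K,K_0,K_1\subset\mathscr X$ be compact.*

1. *A continuous map $K\to\mathscr Y$ is a uniform limit of solution maps of (1.4) if and only if it preserves order.*
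2. *Some medium separates $K_0$ and $K_1$ if and only if there is no pair $X\in K_1$, $X'\in K_0$ with $X\le X'$.*
3. *In that case, on every sufficiently fine grid, some non-subordinate $d$-dimensional PSBC classifies all of $K_0\cup K_1$ correctly.*

If all profiles in $K$ have the same mean, no two of them are comparable. Then part 1 applies to every continuous operator on $K$.

Now consider the five vectors

$$
\begin{array}{lll}
A_0=(1,0,1,0,1,0),\quad & A_1=(0,1,0,1,0,1),&\\
B_0=(0,1,1,0,1,1), & B_1=(1,0,1,1,0,1),\quad & B_2=(1,1,0,1,1,0).
\end{array}\tag{1.5}
$$

Give the $A_i$ label $1$ and the $B_j$ label $0$. No two of these vectors are comparable. By Corollary 3, their interpolants can be separated when regarded as functions of $x_1$ on the square. We prove that they cannot be separated on the interval or the circle, whatever the medium and the viscosity (Theorem 14). We also characterize the finite data sets that can be separated on the interval (Theorem 11).

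Equation (1.4) is a system with multiplicative control. For the steering of a *single* state of such a system, see Khapalov (2010), Cannarsa, Floridia and Khapalov (2017), and Duca, Pozzoli and Urbani (2024). In Theorem 2 one control must serve a whole compact family of states. The closest result we know at the level of operators is that of Beauchard and Pozzoli (2024), who show that linear Schrödinger equations can approximately implement diffeomorphisms of the domain.

A contrast between $d=1$ and $d\ge2$ is also familiar from long-time dynamics. In one dimension the zero number and its braid refinements constrain solutions (Angenent, 1988; Ghrist, van den Berg and Vandervorst, 2003). In higher dimensions scalar parabolic equations can have complicated dynamics (Poláčik, 1995).

### 1.2 Outline of the paper

Section 2 explains the construction behind Theorem 2. Section 3 treats dimension one. Section 4 compares the results with other approximation theorems and lists what remains open. Appendix A collects three approximation lemmas, and Appendix B contains the longer proofs.

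### 1.3 Notation

We write $\mathscr X^\circ=C(\overline\Omega;(0,1))$ and $\sigma(v)=1/(1+e^{-v})$. In the periodic case all functions on $\overline\Omega$ are periodic. Even reflection turns the Neumann problem into a periodic one. Thus in both cases solutions are classical for $t>0$ and obey the comparison principle. By the strong maximum principle, $S^t_\alpha\mathscr X\subset\mathscr X^\circ$ for $t>0$.

For $\theta\in(0,1)$, we denote by $\Phi^\theta_\tau$ the time-$\tau$ map of $\dot z=f(z;\theta)$. As $\tau\to\infty$ it tends to $0$ on $[0,\theta)$ and to $1$ on $(\theta,1]$, uniformly away from $\theta$. We often use that $|\partial_uf(u;\theta)|\le1$ for $u,\theta\in[0,1]$.

## 2 The reasoning behind universality

We use the medium to build a computer with many memory cells and one processor. The cells are small balls in which $u$ is exponentially close to $0$. The processor is the rest of $\Omega$, and it evaluates one neuron each time it separates into a phase.

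### 2.1 Kicks and a speed limit

Put $u=\sigma(v)$. Then (1.4) becomes $\mathcal N[v]=-\alpha$, where

$$
\mathcal N[v]=\partial_tv-\varepsilon^2\big(\Delta v+(1-2\sigma(v))|\nabla v|^2\big)-\sigma(v).\tag{2.1}
$$

The control is now additive, so a short and strong pulse translates $v$. This is a standard device in multiplicative control (Khapalov, 2010). For $\phi\in C_c^\infty(\Omega)$, define the *kick*

$$
\mathcal K_\phi X=\frac{e^\phi X}{1-X+e^\phi X},
$$

which adds $\phi$ to $v$. Let $\mathscr S$ be the set of finite compositions of kicks and solution maps. Its elements are Lipschitz maps of $\mathscr Y$ that preserve $\mathscr X^\circ$.

**Lemma 4 (Kicks and speed limit).**

1. *Every $S\in\mathscr S$ can be approximated, uniformly on any compact subset of $\mathscr Y$, by solution maps.*
2. *If $\sigma(v)$ and $\sigma(\tilde v)$ solve (1.4) in the same medium, with initial data in $\mathscr X^\circ$, then*
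$$\|v(t)-\tilde v(t)\|_\infty\le e^{t/4}\|v(0)-\tilde v(0)\|_\infty .$$

The second bound does not depend on the medium. It shows that $T$ cannot be fixed independently of the data in Theorem 2. It also controls solutions in the very large media that we use next.

### 2.2 Storing and moving numbers

Where $v$ is very negative, conjugating the flow by a kick $\phi$ creates the drift $2\varepsilon^2\nabla\phi$. This is Doob's transform. Its Schrödinger analogue is the starting point of Beauchard and Pozzoli (2024). A sharply peaked $\phi$ gives a drift that shields the value at the peak from diffusion.

**Lemma 5 (Traps).** *Let $d\ge1$, $\theta\in(0,1)$ and $\tau>0$. Take finitely many smooth paths $\xi_j:[0,\tau]\to\Omega$ and radii $0<r_j<\rho_j$, such that at each time the closed balls $\overline B(\xi_j(t),\rho_j)$ are disjoint and contained in $\Omega$.*

*For every compact $K\subset\mathscr X^\circ$ and $\eta>0$ there are smooth functions $\phi(x,t)$ and $\alpha(x,t)$, with $\phi=0$ and $\alpha=\theta$ outside these balls, such that $S=\mathcal K_{-\phi(\tau)}S^\tau_\alpha\mathcal K_{\phi(0)}$ satisfies*

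$$
|SX(x)-X(\xi_j(0))|\le\eta\qquad\text{for all }j,\ X\in K,\ x\in\overline B(\xi_j(\tau),r_j).
$$

**Corollary 6 (Routing).** *Let $x_1,\dots,x_n\in\Omega$ be distinct, let $Q_1,\dots,Q_q\subset\Omega$ be disjoint closed balls, and let $\kappa:\{1,\dots,q\}\to\{1,\dots,n\}$. If $d=1$, assume that the points and the balls are numbered from left to right and that $\kappa$ is nondecreasing.*

*For every compact $K\subset\mathscr X^\circ$ and $\eta>0$ there is $S\in\mathscr S$ with $|SX-X(x_{\kappa(l)})|\le\eta$ on $Q_l$, for all $l$ and all $X\in K$.*

*Proof.* By equicontinuity of $K$, choose distinct points $x_l'$ near $x_{\kappa(l)}$ with $|X(x_l')-X(x_{\kappa(l)})|\le\eta/3$ for $X\in K$. If $d=1$, choose them in increasing order.

Join the $x'_l$ to the centers of the $Q_l$ by smooth paths that never collide. For $d\ge2$ this is possible because the configuration space of $\Omega$ is connected. For $d=1$ straight lines will do. Apply Lemma 5 along these paths with small radii. Then apply it to the compact image of $K$, with constant paths and with $r_l$ the radius of $Q_l$. ∎

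### 2.3 One phase separation per neuron

**Definition 7 (Realizable maps).** A continuous map $F:(0,1)^n\to(0,1)^q$ is *realizable* if the following holds. For all distinct $x_1,\dots,x_n\in\Omega$, all distinct $y_1,\dots,y_q\in\Omega$, every compact $K\subset\mathscr X^\circ$ and every $\eta>0$, there is $S\in\mathscr S$ with

$$
\big|SX(y_l)-F_l(X(x_1),\dots,X(x_n))\big|\le\eta\qquad\text{for all }l\text{ and all }X\in K .
$$

Uniform limits of realizable maps are realizable. So are compositions, since $SK$ is compact and a continuous map is uniformly continuous near a compact set. When $d\ge2$, Corollary 6 shows that copying, deleting and permuting coordinates are realizable.

To evaluate a neuron, we fill $\Omega$ with a fine mixture of the stored values and let it evolve in a constant medium. Diffusion averages the mixture, and the reaction pushes the average toward a phase. Meanwhile the stored values wait in tiny traps. Points have zero capacity when $d\ge2$, so the bulk does not feel the traps, however large $\varepsilon$ is. For the linear heat equation this effect is classical (Rauch and Taylor, 1975).

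**Proposition 8 (Neurons and output).** *Let $d\ge2$.*

1. *For every probability vector $p$, every $\theta\in(0,1)$ and every $\tau\ge0$, the map $z\mapsto\big(z,\Phi^\theta_\tau(p\cdot z)\big)$ is realizable.*
2. *Let $\psi_1,\dots,\psi_n$ be a continuous partition of unity on $\overline\Omega$, and let $x_1,\dots,x_n\in\Omega$ be distinct. The map $X\mapsto\sum_kX(x_k)\psi_k$ can be approximated by elements of $\mathscr S$, uniformly on any compact subset of $\mathscr X^\circ$.*

Call *networks* the functions $(0,1)^n\to(0,1)$ generated from the coordinates by convex combinations and by composition with the maps $\Phi^\theta_\tau$. Each neuron in Proposition 8 keeps all earlier values. Hence every finite tuple of networks is realizable.

Networks with positive weights are known to approximate monotone functions (Daniels and Velikova, 2010). We need the following form of this fact, whose proof adapts the construction of Mikulincer and Reichman (2022).

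**Lemma 9 (Separation by networks).** *Let $Z_0,Z_1\subset(0,1)^n$ be compact, and suppose that each point of $Z_1$ exceeds each point of $Z_0$ in some coordinate. For every $\eta>0$ there is a network that is at most $\eta$ on $Z_0$ and at least $1-\eta$ on $Z_1$.*

Theorem 2 follows by sampling the input, evaluating networks on the samples, and writing out the result with Proposition 8(2).

## 3 The one-dimensional model

### 3.1 Forward propagation as a planar circuit

On an interval, stored values cannot pass one another. We now show that this restriction belongs to the equation itself.

**Definition 10 (Words and moves).** Fix a number $N_d$ of individuals. A *column* is a vector in $[0,1]^{N_d}$, and a *word* is a nonempty finite sequence of columns. A *move* does one of three things:

- it deletes a column;
- it duplicates a column in place;
- it inserts the column $g(c,c')$ between adjacent columns $c,c'$, where $g:[0,1]^2\to[0,1]$ is nondecreasing in both variables and acts entrywise.

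A *sample* of profiles $X_1,\dots,X_{N_d}$ is the word whose $k$-th column is $(X_i(x_k))_i$, for some points $x_1<\dots<x_n$ in $[0,1]$.

A sequence of moves is a monotone real circuit in the sense of Pudlák (1997), drawn in a strip without crossings.

**Theorem 11 (What the interval can separate).** *Let $d=1$, with Neumann conditions, and let $X_1,\dots,X_{N_d}\in\mathscr X$ have labels $Y_i\in\{0,1\}$. The following are equivalent.*

- *(a) For some $\varepsilon>0$, some medium separates the two classes.*
- *(b) For every sufficiently small $\varepsilon>0$, some medium separates the two classes.*
- *(c) Some sample can be turned by moves into the single column $(Y_i)_i$.*

### 3.2 Five profiles that cannot be separated

Planar monotone circuits with Boolean wires cannot compute all monotone functions (McColl, 1985; Beynon and Buckle, 1987). Those results suggested the obstruction below. They do not apply directly, because our wires carry real numbers.

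Consider columns $(a_0,a_1,b_0,b_1,b_2)$, and define the six *gaps*

$$
G_k=a_{k\bmod2}-b_{k\bmod3},\qquad k\in\mathbb Z_6 .
$$

These are all the differences $a_i-b_j$. They satisfy

$$
G_k+G_{k+1}=G_{k+3}+G_{k+4},\tag{3.1}
$$

since both sides equal $a_0+a_1-b_{k\bmod 3}-b_{(k+1)\bmod 3}$.

In this subsection words are read cyclically, so that the last column is adjacent to the first. Every move on an ordinary word is also a move on the cyclic word.

**Definition 12 (Blocked words).** A cyclic word is *interlocked* if it can be cut into six consecutive nonempty arcs $J_0,\dots,J_5$ such that $G_k\le0$ outside $J_k$, for each $k$. It is *collapsed* if some $G_k$ is nonpositive in every column. It is *blocked* if it is interlocked or collapsed.

The vectors (1.5) form an interlocked word: numbering the positions from $0$, the gap $G_k$ is positive exactly at position $k$.

**Lemma 13 (An invariant).** *Moves take blocked words to blocked words. In a blocked word, some fixed convex combination of $a_0,a_1$ is at most some fixed convex combination of $b_0,b_1,b_2$ in every column.*

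*Proof.* If $G_k\le0$ in two columns $c,c'$, then $G_k\le0$ in $g(c,c')$, by monotonicity. Hence collapsed words stay collapsed.

Let the word be interlocked. Duplications and insertions inside an arc keep it so. A deletion keeps it interlocked unless an arc disappears, in which case the word collapses. Finally, consider a column inserted between $J_k$ and $J_{k+1}$. It has $G_l\le0$ for $l\ne k,k+1$, so (3.1) gives $G_k+G_{k+1}\le0$. At most one of these two gaps is therefore positive, and the column can be added to one of the two arcs.

The second assertion is clear for collapsed words. For a column in the arc $J_k$ of an interlocked word, (3.1) again gives $G_k+G_{k+1}\le0$. Thus

$$
0\ge\sum_{l\in\mathbb Z_6}G_l=3(a_0+a_1)-2(b_0+b_1+b_2).\qquad∎
$$

The *interpolant* of a vector in $[0,1]^N$ is the periodic piecewise linear function that takes its values at the points $k/N$, $0\le k<N$.

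**Theorem 14 (The five-profile obstruction).** *Let $A_0,A_1,B_0,B_1,B_2\in[0,1]^N$ form an interlocked word. With Neumann or periodic conditions, propagate either*

- *these vectors through any number of layers of (1.1), with any weights and any $\varepsilon\ge0$, or*
- *their interpolants through (1.4) with $d=1$, for any time, any medium and any $\varepsilon>0$.*

*Then some convex combination of the images of $A_0,A_1$ is everywhere at most some convex combination of the images of $B_0,B_1,B_2$. In particular, no medium drives the $A_i$ to $1$ and the $B_j$ to $0$.*

### 3.3 Consequences for accuracy

An *Allen–Cahn classifier* predicts $1$ when $\int S^T_\alpha X\,d\mu\ge c$, for some finite positive measure $\mu$ and some constant $c$.

**Corollary 15 (The price of one dimension).**

1. *For every $m\ge2$ there are $2m$ profiles on $[0,1]$, with $m$ in each class, such that every one-dimensional Allen–Cahn classifier is correct on at most $m+720\log m+6$ of them. Regarded as functions of $x_1$ on the square, the same profiles can be separated for every $\varepsilon>0$.*
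2. *Add to (1.5) the vector $\frac23\mathbf 1$ with label $1$ and the vector $\frac13\mathbf 1$ with label $0$. Every non-subordinate one-dimensional PSBC misclassifies one of these seven vectors. Every one-dimensional PSBC, subordinate or not, has $|\mathcal O(X)-Y|\ge\frac14$ for one of them, where $Y$ is its label.*

The seven vectors respect the order condition of Corollary 3(2). Part 2 therefore describes a defect of dimension one that the companion variable $P$ does not repair.

## 4 Discussion and open questions

### 4.1 Comparison with other Machine Learning models

There are many universality theorems for controlled flows. See Tabuada and Gharesifard (2020), Ruiz-Balet and Zuazua (2023), and Cheng, Li, Lin and Shen (2023). For operators and for convolutional flows, see Chen, He and Tai (2026) and Cai and Tai (2026). In these models the weights include matrices or convolution kernels.

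Equation (1.4) has one channel, a fixed linear coupling and no input or output map, and its only control is a pointwise bias in (2.1). Theorem 2 shows that for $d\ge2$ these restrictions cost nothing in expressive power beyond monotonicity.

### 4.2 What remains open

Our media are large and vary on small scales, and we give no useful bound on the grid needed in Corollary 3(3). Nor do we claim that gradient descent finds these media.

We do not determine what static media $\alpha(x)$ can express when $d\ge2$. This corresponds to sharing the weights among all layers.

In one dimension, Theorem 11 lets the viscosity depend on the data. For a fixed $\varepsilon$, condition (c) is necessary, but we do not know whether it is sufficient. Finally, for the subordinate PSBC, Corollary 15(2) bounds the cost from below but does not exclude correct classification with a small margin.

# Appendix

## A Three approximation lemmas

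**Lemma 16 (Weak limits and small holes).** *Let $X_m\in\mathscr Y$ converge weakly in $L^2(\Omega)$ to a function $X$, possibly discontinuous. Let $\theta\in(0,1)$ and $\tau>0$.*

1. *$S^\tau_\theta X_m\to S^\tau_\theta X$ uniformly.*
2. *Let $d\ge2$, let $Z\subset\Omega$ be finite, and let $\alpha_m$ be media equal to $\theta$ wherever $\operatorname{dist}(x,Z)>1/m$. Then $S^\tau_{\alpha_m}X_m(y)\to S^\tau_\theta X(y)$ for every $y\in\Omega\setminus Z$.*

*Proof.* (1) Put $a_m(t)=\|e^{t\varepsilon^2\Delta}(X_m-X)\|_\infty\le1$. For $t>0$ the heat semigroup is compact from $L^2$ to $C(\overline\Omega)$, so $a_m(t)\to0$. By Duhamel's formula and Gronwall's inequality,

$$
\|S^\tau_\theta X_m-S^\tau_\theta X\|_\infty\le a_m(\tau)+e^\tau\int_0^\tau a_m(t)\,dt .
$$

The right side tends to $0$ by dominated convergence.

(2) Put $w_m(t)=S^t_{\alpha_m}X_m-S^t_\theta X_m$. Then $|w_m|\le1$ and $w_m(0)=0$. Where $\operatorname{dist}(x,Z)>1/m$ we have

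$$
\partial_tw_m=\varepsilon^2\Delta w_m+c_mw_m,\qquad|c_m|\le1 .\tag{A.1}
$$

Define

$$
\zeta_m(x)=\min\Big\{1,\ \frac{2\log^+(m\operatorname{dist}(x,Z))}{\log m}\Big\}.
$$

This function vanishes within distance $1/m$ of $Z$ and equals $1$ beyond distance $m^{-1/2}$. Since $d\ge2$, it satisfies $\int|\nabla\zeta_m|^2\le C/\log m$. Testing (A.1) with $w_m\zeta_m^2$ gives

$$
\frac12\frac d{dt}\int w_m^2\zeta_m^2\le\varepsilon^2\int|\nabla\zeta_m|^2+\int w_m^2\zeta_m^2 .
$$

Hence $w_m\to0$ in $L^2$ of a fixed ball around $y$, uniformly for $t\le\tau$. The interior $L^2$–$L^\infty$ estimate for (A.1) gives $w_m(y,\tau)\to0$. Now apply (1). ∎

**Lemma 17 (Mixtures).** *Let $\psi_1,\dots,\psi_n$ be a continuous partition of unity and let $Z\subset\Omega$ be finite. For each $m$ there is a finite family of disjoint closed balls in $\Omega\setminus Z$, divided into groups with unions $E^m_1,\dots,E^m_n$, such that $\mathbb 1_{E^m_k}\rightharpoonup\psi_k$ in $L^2(\Omega)$ as $m\to\infty$.*

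*Proof.* Cut $\Omega$ into $m^d$ equal cubes. Slice each cube into $n$ slabs whose volume fractions are the values of the $\psi_k$ at its center. By Vitali's covering theorem, the interior of each slab contains finitely many disjoint closed balls that avoid $Z$ and fill all but a fraction $1/m$ of it. Put the balls from the $k$-th slabs in group $k$. Weak convergence holds against continuous test functions, and hence against all of $L^2$. ∎

**Lemma 18 (Convergence of the scheme).** *Let $\alpha$ be a medium on $[0,T]$. Run the $d$-dimensional PSBC with $N_t=\lfloor T/h^2\rfloor$ and with $\alpha^n$ the restriction of $\alpha(\cdot,nh^2)$ to the grid. The first condition in (1.2) holds for small $h$, and $U^{N_t}-S^T_\alpha X\to0$ as $h\to0$, uniformly on the grid and for $X$ in compact subsets of $\mathscr Y$.*

*Proof.* The first claim holds because $\alpha$ is bounded. For $u\in[0,1]$, concavity of $\partial_uf$ gives $\partial_uf(u;a)\ge\min\{-a,a-1\}$. Therefore (1.2) implies, for every $a\in\mathcal R_\alpha$, that

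$$
u\mapsto u+\Delta^u_tf(u;a)\ \text{ is a nondecreasing map of }[0,1]\text{ onto itself.}\tag{A.2}
$$

By the discrete maximum principle, $(\mathrm{Id}-\varepsilon^2\mathrm D)^{-1}$ is a stochastic matrix. So the iterates stay in $[0,1]$. By the discrete Gronwall inequality they depend on $X$ and on bounded $\alpha$ in a Lipschitz way, in the sup norm and uniformly in $h$. The solution of (1.4) has the same property.

We may therefore mollify and assume that $X$ and $\alpha$ are smooth on the torus, after reflection in the Neumann case. The solution is then smooth and satisfies each step of the scheme up to an error $O(h^4)$. There are $O(h^{-2})$ steps, so the total error is $O(h^2)$. ∎

## B Proofs

### B.1 Proof of results in Section 2

**Proof of Lemma 4.** (1) The kick $\mathcal K_\phi$ is the time-one map of $\partial_sU=\phi U(1-U)$. Take the medium $\alpha=-\phi/\delta$ and put $t=\delta s$. Duhamel's formula reads

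$$
u(s)=e^{\delta s\varepsilon^2\Delta}X+\int_0^se^{\delta(s-s')\varepsilon^2\Delta}\big[\phi u(1-u)+\delta u^2(1-u)\big](s')\,ds'.
$$

As $\delta\to0$, the heat operators here are contractions that tend to the identity uniformly on compact subsets of $C(\overline\Omega)$. Subtracting the integral equation for $U$ and using Gronwall's inequality, we get $S^\delta_{-\phi/\delta}\to\mathcal K_\phi$ uniformly on compact sets.

Now suppose that $S_1,S_2\in\mathscr S$ can be approximated. Choose a solution map $S_1'$ so close to $S_1$ on $K$ that $S_2S_1'$ is close to $S_2S_1$ there. Then choose a solution map $S_2'$ close to $S_2$ on the compact set $S_1'K$. Join the two media by linear interpolation over a time interval of length $\delta$. The resulting solution map tends to $S_2'S_1'$ uniformly on $K$ as $\delta\to0$.

(2) Let $c(t)=e^{t/4}\|v(0)-\tilde v(0)\|_\infty$. Since $0\le\sigma(v+c)-\sigma(v)\le c/4$,

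$$
\mathcal N[v+c]-\mathcal N[v]=c'+\big(2\varepsilon^2|\nabla v|^2-1\big)\big(\sigma(v+c)-\sigma(v)\big)\ge0 .
$$

Thus $\sigma(v+c)$ is a supersolution of (1.4), and $\tilde v\le v+c$. Exchange $v$ and $\tilde v$ to conclude. ∎

**Proof of Lemma 5.** Choose $b_j\in(r_j,\rho_j)$ and a smooth cutoff $\chi_j$ that is supported in $B(0,\rho_j)$ and equals $1$ on $\overline B(0,b_j)$. Put $\vartheta=\sigma^{-1}(\theta)$. For $\lambda\ge1$ define

$$
\phi(x,t)=-\lambda\sum_j\chi_j(x-\xi_j(t))\big(1+|x-\xi_j(t)|^2\big),\qquad\alpha=-\mathcal N[\phi+\vartheta].
$$

Outside the balls, $\phi=0$ and $\alpha=\theta$.

Given $X\in K$, write $S^t_\alpha\mathcal K_{\phi(0)}X=\sigma(\phi+w)$. Then $\sigma(w(0))=X$ and $\sigma(w(\tau))=SX$. The function $\sigma(\phi+\vartheta)$ is a solution in the same medium. Lemma 4(2) therefore gives $|w|\le R$ on $\overline\Omega\times[0,\tau]$, with $R>0$ independent of $\lambda$ and of $X\in K$.

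Fix one path, drop its index, and put $y=x-\xi(t)$ and $w_0=w(\xi(0),0)$. By equicontinuity there is $r_0\in(0,b)$ such that $|w(x,0)-w_0|<\eta$ whenever $|x-\xi(0)|\le r_0$, for all $X\in K$. Let $\ell(t)$ be the affine function with $\ell(0)=r_0$ and $\ell(\tau)=b$. Choose an integer $\nu\ge2$ with $2R(r/b)^{2\nu}\le\eta$, and set

$$
H=2R\Big(\frac{|y|}{\ell(t)}\Big)^{2\nu},\qquad W^\pm=w_0\pm\Big(\eta+\frac{\eta t}\tau+H\Big).
$$

These functions do not depend on $\lambda$. We have $W^-<w<W^+$ on the bottom and on the lateral boundary of the tube $\{|y|\le b,\ 0\le t\le\tau\}$.

Inside the tube, $\phi\le-\lambda$ and $\nabla\phi=-2\lambda y$. Hence, for $W=W^\pm$,

$$
\mathcal N[\phi+W]+\alpha=\partial_tW-\varepsilon^2\big(\Delta W+|\nabla W|^2\big)+4\varepsilon^2\lambda\,y\cdot\nabla W+E .
$$

Here $E$ collects the terms that contain a factor $\sigma(\phi+W)$ or $\sigma(\phi+\vartheta)$. Since $\sigma(v)\le e^v$, we have $|E|\le C\lambda^2e^{-\lambda}$. Moreover $y\cdot\nabla H=2\nu H$ and

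$$
|\partial_tH|+|\Delta H|+|\nabla H|^2\le C|y|^{2\nu-2}.
$$

It follows that

$$
\pm\big(\mathcal N[\phi+W^\pm]+\alpha\big)\ge\frac\eta\tau-C|y|^{2\nu-2}+\frac\lambda C|y|^{2\nu}-C\lambda^2e^{-\lambda},
$$

with $C$ independent of $\lambda$ and $X$. The sum of the two middle terms is negative only when $|y|^2<C^2/\lambda$, so it is at least $-C(C^2/\lambda)^{\nu-1}$. The right side is therefore positive for large $\lambda$. Fix one $\lambda$ that works for all the paths.

At a first point of contact between $w$ and $W^+$ we would have $-\alpha=\mathcal N[\phi+w]\ge\mathcal N[\phi+W^+]>-\alpha$, which is impossible. Contact with $W^-$ is excluded in the same way. Thus $W^-<w<W^+$ throughout the tube.

At time $\tau$ this gives $|w-w_0|\le3\eta$ for $|y|\le r$. Since $\sigma'\le\frac14$, the lemma follows. ∎

**Proof of Proposition 8.** (1) The case $\tau=0$ is a uniform limit of the others, so let $\tau>0$. Fix input points $x_1,\dots,x_n$, output points $y_1,\dots,y_{n+1}$ and a compact set $K\subset\mathscr X^\circ$. Apply Lemma 17 with $\psi_k\equiv p_k$ and $Z=\{y_1,\dots,y_n\}$.

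By Corollary 6 there is $S_m'\in\mathscr S$ such that

$$
|S_m'X-X(x_k)|\le1/m\quad\text{on }E^m_k\cup\{y_k\},\qquad X\in K,\ k\le n .
$$

Next apply Lemma 5 to the compact set $S_m'K$. Use the given $\theta$ and $\tau$, constant paths at $y_1,\dots,y_n$, outer radii at most $1/m$, and accuracy $1/m$. This gives a map $S_m''=\mathcal K_{-\phi_m(\tau)}S^\tau_{\alpha_m}\mathcal K_{\phi_m(0)}$ with

$$
|S_m''S_m'X(y_k)-X(x_k)|\le2/m,\qquad k\le n .
$$

It remains to consider $y_{n+1}$. Let $X_m\to X$ in $K$. The balls of Lemma 17 fill $\Omega$ up to a set of vanishing measure, and the kicks act only within distance $1/m$ of $Z$. Hence $\mathcal K_{\phi_m(0)}S'_mX_m$ converges weakly to the constant $\sum_kp_kX(x_k)$. Lemma 16(2) gives

$$
S_m''S_m'X_m(y_{n+1})\to\Phi^\theta_\tau\Big(\sum_kp_kX(x_k)\Big).
$$

The same argument applies along subsequences. Since $K$ is compact, the convergence is uniform on $K$.

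(2) Construct $S_m'$ in the same way from the given $\psi_k$, with $Z=\emptyset$. For fixed $t>0$, Lemma 16(1) and the same compactness argument give

$$
S^t_{1/2}S_m'X\to S^t_{1/2}\Big(\sum_kX(x_k)\psi_k\Big)\quad\text{uniformly on }K .
$$

The functions $\sum_kX(x_k)\psi_k$ form a compact set, on which $S^t_{1/2}$ tends uniformly to the identity as $t\to0$. Choose $t$ small and then $m$ large. ∎

**Proof of Lemma 9.** If one of the sets is empty, use $\Phi^\theta_\tau(z_1)$ with $\theta$ near $0$ or $1$ and $\tau$ large. Otherwise choose $\delta>0$ such that $\max_k(a_k-b_k)\ge3\delta$ and $\min_ka_k\ge3\delta$ for all $a\in Z_1$ and $b\in Z_0$. For $a\in Z_1$ put

$$
g_a(z)=\Phi_\tau^{1-1/(2n)}\Big(\frac1n\sum_{k=1}^n\Phi_\tau^{a_k-2\delta}(z_k)\Big).
$$

As $\tau\to\infty$, the inner average tends uniformly to $1$ on the cube $\{|z-a|_\infty<\delta\}$. On $Z_0$ it is at most $1-1/n+o(1)$, uniformly. So $g_a\to1$ on that cube and $g_a\to0$ on $Z_0$, uniformly in both cases.

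Cover $Z_1$ by $M$ such cubes. For large $\tau$, the network $\Phi_\tau^{1/(2M)}\big(\frac1M\sum g_a\big)$, where the sum runs over their centers, has the required properties. ∎

### B.2 Proof of results in Section 1

**Proof of Theorem 2.** Write $\omega=\omega(\mathscr D)$. If $X\le X'$ and $S$ is a solution map, then

$$
Y-Y'\le(Y-SX)+(SX'-Y').
$$

This proves $\mathscr E(\mathscr D)\ge\omega/2$.

For the converse, fix $\eta\in(0,1)$ and an integer $L\ge1/\eta$. The targets are equicontinuous. So there are points $y_1,\dots,y_q$ and a continuous partition of unity $(\psi_i)$ with $\|Y-\sum_iY(y_i)\psi_i\|_\infty\le\eta$ for every target $Y$. For $1\le i\le q$ and $0\le l<L$, define the compact sets

$$
\begin{aligned}
K^1_{il}&=\big\{X:\ (X,Y)\in\mathscr D\text{ for some }Y\text{ with }Y(y_i)\ge\tfrac{l+1}L+\tfrac\omega2\big\},\\
K^0_{il}&=\big\{X:\ (X,Y)\in\mathscr D\text{ for some }Y\text{ with }Y(y_i)\le\tfrac lL-\tfrac\omega2\big\}.
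\end{aligned}
$$

By the definition of $\omega$, each $X\in K^1_{il}$ exceeds each $X'\in K^0_{il}$ somewhere in $\Omega$. By compactness there are distinct points $x_1,\dots,x_n\in\Omega$ and $\gamma>0$ such that $\max_k(X-X')(x_k)\ge\gamma$ for all such pairs and all $i,l$.

Choose $t>0$ so small that $S^t_{1/2}$ moves every input by at most $\gamma/3$. This map sends the inputs into a compact subset of $\mathscr X^\circ$. Put $z(X)=(S^t_{1/2}X(x_k))_k$. Lemma 9 gives networks $g_{il}$ that are at most $\eta$ on $z(K^0_{il})$ and at least $1-\eta$ on $z(K^1_{il})$. Let $g_i=\frac1L\sum_lg_{il}$.

Take $(X,Y)\in\mathscr D$. Then $X\in K^1_{il}$ for at least $L(Y(y_i)-\omega/2)-1$ values of $l$. Also, $X\notin K^0_{il}$ for at most $L(Y(y_i)+\omega/2)+1$ values of $l$. Hence

$$
|g_i(z(X))-Y(y_i)|\le\tfrac\omega2+2\eta .
$$

The tuple $(g_1,\dots,g_q)$ is realizable. Apply $S^t_{1/2}$, then a realization of this tuple with accuracy $\eta$, and then the output map of Proposition 8(2) with accuracy $\eta$. The composition $S\in\mathscr S$ satisfies $\|SX-Y\|_\infty\le\omega/2+5\eta$ on $\mathscr D$. By Lemma 4(1), $S$ can be replaced by a solution map at the cost of one more $\eta$. ∎

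**Proof of Corollary 3.** Necessity in (1) and (2) is the comparison principle. Sufficiency in (1) is Theorem 2 applied to the graph of the map.

For (2), apply Theorem 2 to $(K_0\times\{0\})\cup(K_1\times\{1\})$, for which $\omega=0$. We obtain $T$ and $\alpha$ with $\|S^T_\alpha X-j\|_\infty\le\frac14$ on $K_j$. Switch the medium to the constant $\frac12$, fast enough for this error to stay below $\frac13$. Comparison with the spatially constant solutions then gives convergence to $j$.

For (3), discretize the medium on $[0,T]$ as in Lemma 18, and take $\beta^n\equiv1$. Then $P^{N_t}<\frac12$. By (1.3), the prediction is $1$ exactly when $\operatorname{Mean}(U^{N_t})\ge\frac12$. For small $h$ this is correct on all of $K_0\cup K_1$. ∎

### B.3 Proof of results in Section 3

Given several individuals, we regard their values at a layer of (1.1) as a word with one column per grid point.

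**Lemma 19 (Layers and moves).** *With Neumann conditions, each layer of the one-dimensional PSBC is a finite sequence of moves. With either boundary condition, each layer takes blocked words to blocked words.*

*Proof.* By (A.2), the reaction step applies a nondecreasing function to each column. This is a combination of moves. It remains to treat $(\mathrm{Id}-\varepsilon^2\mathrm D)^{-1}$ for $\varepsilon>0$.

*Neumann conditions.* The matrix $\mathrm{Id}-\varepsilon^2\mathrm D$ is tridiagonal and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Gaussian elimination inverts it by one forward and one backward sweep. Each step replaces an entry by a nonnegative combination of itself and a neighbor. The inverse fixes constants, so after rescaling the intermediate quantities all these combinations are convex. They are thus performed by moves, and Lemma 13 applies.

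*Periodic conditions.* Let $\Sigma$ be the cyclic shift, and define $\rho\in(0,1)$ by $\rho/(1-\rho)^2=\varepsilon^2$. Then

$$
(\mathrm{Id}-\varepsilon^2\mathrm D)^{-1}=R_+R_-,\qquad R_\pm=(1-\rho)(\mathrm{Id}-\rho\Sigma^{\pm1})^{-1}.
$$

Reversing a word and exchanging $b_1$ with $b_2$ preserves the property of being blocked. So it suffices to consider the word $c'=R_+c$, which satisfies

$$
c'_i=(1-\rho)c_i+\rho\,c'_{i-1}.\tag{B.1}
$$

All entries of $R_+$ are positive, so collapsed words stay collapsed.

Let $c$ be interlocked and not collapsed, and put $p_k=R_+\big(G_k(c)^+\big)$, which is positive everywhere. By (3.1), $G_k+G_{k\pm1}\le0$ in any column of $c$ where $G_{k\pm1}>0$. Hence $G_k\le G_k^+-G_{k\pm1}^+$ in every column of $c$, and

$$
G_k(c')\le p_k-p_{k\pm1}\quad\text{for either sign.}\tag{B.2}
$$

As the position advances, the ratio $p_{l+1}/p_l$ can increase only along $J_{l+1}$ and can decrease only along $J_l$. It therefore attains its maximum at the last position of every arc other than $J_l$. Let $i$ be the last position of $J_0$. There are two cases.

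Suppose that $G_l(c'_i)>0$ for some $l\ne0$. By (B.2), $p_{l+1}<p_l$ at $i$, and hence everywhere. Using (B.2) again, $G_{l+1}(c')<0$ everywhere. So $c'$ is collapsed.

Otherwise, inserting $c'_i$ just after $c_i$ gives an interlocked word. By (B.1), moves now replace $c_{i+1},c_{i+2},\dots,c_{i-1}$ in turn by $c'_{i+1},c'_{i+2},\dots,c'_{i-1}$. Deleting $c_i$ leaves $c'$, which is blocked by Lemma 13. ∎

**Proof of Theorem 14.** The discrete statement follows from Lemmas 19 and 13.

The restriction of the interpolants to a grid is obtained from the original cyclic word by moves, so it is blocked. The conclusion thus holds for each discretization in Lemma 18. Let $h\to0$ along a subsequence on which the coefficients of the two convex combinations converge. ∎

**Proof of Theorem 11.** Clearly (b) implies (a).

Assume (a). At some finite time each solution is within $\frac14$ of its label. By Lemmas 18 and 19, moves turn a fine sample into a word whose columns are within $\frac13$ of $(Y_i)_i$. Keep one column and apply the indicator function of $[\frac12,1]$. This proves (c).

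To prove that (c) implies (b), call a word $(c_1,\dots,c_n)$ *attainable* if there are points $y_1<\dots<y_n$ in $(0,1)$ with the following property. For every $\eta>0$ and all sufficiently small $\varepsilon$, some $S\in\mathscr S$ satisfies

$$
SX_i\in\mathscr X^\circ,\qquad|SX_i(y_k)-c_k(i)|\le\eta\qquad\text{for all }i,k .
$$

By Corollary 6, the choice of the points is immaterial, and deletion and duplication preserve attainability. Limits of attainable words are attainable. Samples are attainable, by taking $S=S^t_{1/2}$ with $t$ small, and passing to a limit if an endpoint is sampled. We show in three steps that insertions also preserve attainability.

*Step 1: convex combinations.* Suppose that $S$ attains the word with accuracy $\eta$. Let $V_i$ be the step function equal to $SX_i(y_k)$ on $((k-1)/n,k/n)$. Applying Corollary 6 to closed intervals that exhaust these, we obtain profiles that converge to $V_i$ in $L^2$.

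By Lemma 16(1), we can then come uniformly close to $S^t_{1/2}V_i$, which differs from $e^{t\varepsilon^2\Delta}V_i$ by at most $t$. As $t\to0$, the latter tends to $V_i$ at the midpoints of the steps, and to the average of the two adjacent values at each jump. So the average of two adjacent columns can be inserted. By bisection and passage to the limit, so can any convex combination of them.

*Step 2: functions of one column.* Fix an interval $I=[y_k-r,y_k+r]\subset(0,1)$ that contains no other $y_l$. By Corollary 6, we may assume that the profiles are within $\eta$ of $c_k(i)$ on all of $I$. Apply Lemma 5 with stationary traps at the other points, all disjoint from $I$.

On $I$ the medium equals $\theta$. So $w=u-\Phi^\theta_t(c_k(i))$ satisfies $|w|\le1$ and $|\partial_tw-\varepsilon^2\partial_x^2w|\le|w|$ there. By comparison,

$$
|w(x,t)|\le e^t\Big(\eta+\frac{(x-y_k)^2+2\varepsilon^2t}{r^2}\Big).
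$$

At $(y_k,\tau)$ this is small when $\eta$ and $\varepsilon$ are small. Hence $c_k$ can be replaced by $\Phi^\theta_\tau(c_k)$. Letting $\tau\to\infty$, it can be replaced by $\mathbb 1_{\{c_k>\theta\}}$, whenever $\theta$ is not an entry of $c_k$. Large kicks near $y_k$ show that it can also be replaced by the constant column $0$ or $1$.

On the finitely many entries of $c_k$, any nondecreasing $\varphi:[0,1]\to[0,1]$ is a convex combination of these indicators and constants. By duplication and Step 1, $c_k$ can therefore be replaced by $\varphi(c_k)$.

*Step 3: functions of two columns.* Let $c,c'$ be adjacent columns of an attainable word, let $g$ be as in Definition 10, and let $\Pi=\{(c(i),c'(i))\}_i\subset[0,1]^2$. Call $e:\Pi\to[0,1]$ *insertable* if inserting $e(c,c')$ between $c$ and $c'$ gives an attainable word. By Steps 1 and 2, if $e$ is insertable, then so is

$$
p\mapsto(1-\delta)\varphi(e(p))+\delta p_2\tag{B.3}
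$$

for every nondecreasing $\varphi:[0,1]\to[0,1]$ and every $\delta\in[0,1]$.

Order $\Pi$ by the value of $g$, breaking ties first by $p_1+p_2$ and then arbitrarily. This total order $\prec$ extends the coordinatewise order. For injective $e$, an *inversion* is a pair $(p,q)$ with $e(p)<e(q)$ and $q\prec p$.

Start with the insertable function $e(p)=(1-\delta)p_1+\delta p_2$, where $\delta>0$ is so small that $e$ induces the lexicographic order. An inversion $(p,q)$ has $p_1\le q_1$ and $p\not\le q$, and hence $p_2>q_2$.

If there are inversions, one of them, $(p,q)$, consists of consecutive values of $e$. Choose $\varphi$ that merges these two values and keeps the other values distinct. Since $p_2>q_2$, for small $\delta>0$ the function (B.3) is injective and has the same inversions as $e$, except $(p,q)$. Repeating this, we reach an insertable injective $e$ without inversions. Then $g=\varphi\circ e$ on $\Pi$ for some nondecreasing $\varphi$, so $g$ is insertable.

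*Conclusion.* Under (c), the single column $(Y_i)_i$ is attainable. For all small $\varepsilon$, the argument of Step 1 with $n=1$, followed by Lemma 4(1), gives a solution map that sends each $X_i$ uniformly within $\frac14$ of $Y_i$. Continue with the medium $\frac12$, as in the proof of Corollary 3. ∎

**Proof of Corollary 15.** (1) Consider $m\times m$ images. Let $A_i$ be the indicator of row $i$, with label $1$. Let $B_j$ be one minus the indicator of column $j$, with label $0$. Then $A_i$ exceeds $B_j$ exactly at the pixel $(i,j)$.

List the $m^2$ pixels in a uniformly random order and take interpolants. Whatever the order, Corollary 3(2) separates these profiles on the square.

Call a block of two rows and three columns *bad* if its five vectors form an interlocked word after renaming. Each of the $2!\,3!=12$ namings gives a different relative order of the six pixels for which this happens. So a block is bad with probability at least $12/720=1/60$. These orders are independent for disjoint blocks.

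Let $s$ be the least multiple of $6$ greater than $720\log m$. We may assume $s\le m$, since otherwise the bound is trivial. Any $s$ rows and $s$ columns contain $s^2/6$ disjoint blocks. So the probability that some choice of $s$ rows and $s$ columns contains no bad block is at most

$$
m^{2s}\,(59/60)^{s^2/6}\le\exp\big(2s\log m-s^2/360\big)<1 .
$$

Fix an order for which every such choice contains a bad block. By Theorem 14, no one-dimensional Allen–Cahn classifier is correct on all five profiles of a bad block. It is therefore correct on fewer than $s$ profiles of one class, and on fewer than $m+s$ in total.

(2) Put $\mathsf s=1-2\widetilde P$. The argument for (A.2) also applies to $P$, so $|\mathsf s|\le1$. Let $U^+\ge U^-$ be the last layers for the inputs $\frac23\mathbf 1$ and $\frac13\mathbf 1$. Let $\overline A\le\overline B$ be the convex combinations given by Theorem 14. Then

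$$
\operatorname{Mean}\big(\mathsf s\,(U^+-U^-)\big)\le\operatorname{Mean}(\mathsf s^+),\qquad\operatorname{Mean}\big(\mathsf s\,(\overline A-\overline B)\big)\le\operatorname{Mean}(\mathsf s^-).
$$

By (1.3), each left side is an average of outputs on class $1$ minus an average of outputs on class $0$.

If all seven predictions are correct, both left sides are positive. Then $\mathsf s$ takes both signs, which is impossible in the non-subordinate model.

If every output is within $e$ of its label, both left sides are at least $1-2e$. Adding the two inequalities gives $2-4e\le\operatorname{Mean}|\mathsf s|\le1$, so $e\ge\frac14$. ∎
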